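# FIXED POINT SETS THAT FORCE WEAK CONVERGENCE FOR RELATIVELY NONEXPANSIVE MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We study the iteration of Matsushita and Takahashi in uniformly convex and uniformly smooth Banach spaces, without assuming weak continuity of the duality mapping. Under a parameter condition weaker than theirs, we characterize the closed convex sets $D$ such that the iteration converges weakly for every relatively nonexpansive mapping fixing each point of $D$. The parameter condition is also necessary for convergence to a fixed point when $D$ lies in a closed affine subspace of infinite codimension. In $L^p[0,1]$, $1<p<\infty$, $p\ne2$, these sets are of two kinds, one described by convergence in measure and the other by symmetric stable laws.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with duality mapping $J$, and let $T$ map a nonempty closed convex set $C\subset E$ into itself. Zeros of monotone operators and common points of convex sets are often computed as fixed points of such a mapping. For nonexpansive $T$ with a fixed point, Reich [23] showed that Mann's iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ converges weakly when $\sum\alpha_n(1-\alpha_n)=\infty$.

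Outside Hilbert spaces, resolvents and generalized projections need not be nonexpansive, and the natural class is that of relatively nonexpansive mappings. For this class, Matsushita and Takahashi [20] studied the iteration $x_0\in C$,

$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JTx_n\big),\qquad n=0,1,2,\dots,\tag{1.1}$$

where $\{\alpha_n\}\subset[0,1]$ and $\Pi_C$ is the generalized projection. They obtained weak convergence to a point of the fixed point set $F(T)\neq\emptyset$ when $\liminf\alpha_n(1-\alpha_n)>0$ and $J$ is weakly sequentially continuous. They could dispense with the last assumption when $F(T)$ has an interior point, in which case the convergence is strong.

The assumption on $J$ excludes $L^p[0,1]$ for every $p\ne2$; see Opial [21]. The general weak convergence theorems for Bregman distances that we know, such as those in [5, 8, 19], likewise rely on weak continuity of a gradient, uniqueness of the solution, or a hypothesis on the cluster points of the iterates. For the influence of the size of the target set in Hilbert spaces, see [4, 6].

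Our aim is to determine exactly which sets of fixed points guarantee weak convergence of (1.1). In Section 2 we define a property (W) of closed convex sets, which every such set has if $J$ is weakly sequentially continuous. We also define a condition (P) on $\{\alpha_n\}$, which is weaker than $\liminf\alpha_n(1-\alpha_n)>0$. We prove that, under (P), the iteration converges weakly to a fixed point for all relatively nonexpansive $T$ with $D\subset F(T)$ if and only if $D$ has (W). If $D$ lies in a closed affine subspace of infinite codimension, then (P) is necessary as well (Theorems 3.4 and 3.8).

We then classify the sets with (W) in $L^p[0,1]$, $p\neq2$ (Theorem 4.1). Under (P), weak convergence holds if $F(T)$ contains a ball of $L^\infty$. It also holds if $F(T)$ contains the annihilator of a sequence of independent standard Gaussian variables, but it can fail if these are replaced by the Rademacher functions. Finally, we treat convex feasibility problems and resolvents.

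Several tools are borrowed. The limit functions in Section 3 are the types of Krivine and Maurey [18], and conditions of the kind in Proposition 3.1, imposed on all weakly null sequences, go back to Kalton [16]. The link between types, random measures and stable laws is due to Aldous [3]. Proposition 3.3 adapts an argument familiar from gradient methods with divergent step sums. The slowly turning curve in Proposition 3.6 follows an idea of Genel and Lindenstrauss [11] and Hundal [14].

## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth, $\rightharpoonup$ denotes weak convergence, and $\lambda_n=1-\alpha_n$. The normalized duality mapping $J:E\to E^*$ is a bijection. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets, and $J^{-1}$ is the Fréchet derivative of $\frac12\|\cdot\|^2$ on $E^*$. Put

$$V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

Then $V(x,J^{-1}z)$ is convex in $z$, and

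$$0\le V(x,y)\le V(x,y)+V(y,x)=2\langle x-y,Jx-Jy\rangle.\tag{2.1}$$

**PROPOSITION 2.1** (Xu [25]; Kamimura and Takahashi [17]). *For each $R>0$ there are continuous strictly increasing functions $g,g_1:[0,\infty)\to[0,\infty)$, vanishing at $0$, such that*

$$\|tz+(1-t)w\|^2\le t\|z\|^2+(1-t)\|w\|^2-t(1-t)g(\|z-w\|),\tag{2.2}$$

$$g_1(\|x-y\|)\le V(x,y)\tag{2.3}$$

*for $t\in[0,1]$ and all $z,w\in E^*$ and $x,y\in E$ of norm at most $R$.*

For a nonempty closed convex set $C$, the point $\Pi_Cx$ is the minimizer of $V(\cdot,x)$ over $C$.

**PROPOSITION 2.2** (Alber [1]). *For $x\in E$ and $y\in C$, we have $\langle\Pi_Cx-y,Jx-J\Pi_Cx\rangle\ge0$ and*

$$V(y,\Pi_Cx)+V(\Pi_Cx,x)\le V(y,x).\tag{2.4}$$

Thus $\Pi_C$ is bounded on bounded sets, and $V(\Pi_Cx,\Pi_Cy)\le2\langle\Pi_Cx-\Pi_Cy,Jx-Jy\rangle$. By (2.3), $\Pi_C$ is continuous.

A mapping $T:C\to C$ with $F(T)\ne\emptyset$ is *relatively nonexpansive* if $V(u,Tx)\le V(u,x)$ for $u\in F(T)$ and $x\in C$, and if $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ together imply $y\in F(T)$. The set $F(T)$ is then closed and convex; see [20].

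Let $D\subset E$ be nonempty, closed and convex. We call a sequence in $E^*$ *$D$-null* if it tends to $0$ weakly and also uniformly on each bounded subset of $D$. Fix $u_0\in D$ and put

$$|w|_D=\sup\{|\langle u-u_0,w\rangle|:u\in D,\ \|u-u_0\|\le1\},\qquad \sigma_D(w)=\sup_{u\in D}\langle u_0-u,w\rangle\in[0,\infty].$$

By convexity, a weakly null sequence $\{w_n\}$ is $D$-null exactly when $|w_n|_D\to0$. By Fenchel duality, the support function of the intersection of $u_0-D$ with the unit ball is the infimal convolution of $\sigma_D$ and the norm, and the infimum is attained. Hence for each $v\in E^*$ there is $\tilde v\in E^*$ with

$$\sigma_D(\tilde v)+\|\tilde v-v\|\le|v|_D.\tag{2.5}$$

We say that $D$ has *property* (W) if the following holds.

**(W)** A sequence $\{x_n\}\subset E$ converges weakly whenever $\{\|x_n\|\}$ converges and $\{Jx_n-b\}$ is $D$-null for some $b\in E^*$.

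This property passes to larger closed convex sets. If $J$ is weakly sequentially continuous, then every $D$ has (W), since $J^{-1}b$ is the only possible weak cluster point.

Our condition on the parameters is the following.

**(P)** $\sum\lambda_n=\infty$, and there are $\delta>0$ and $N$ such that $\alpha_m+\alpha_n+\sum_{m<j<n}\lambda_j\ge\delta$ whenever $n>m\ge N$.

It holds if $\liminf\alpha_n>0$ and $\sum\lambda_n=\infty$, and hence under the assumption of [20]. It also holds for the sequence $0,\frac12,0,\frac12,\dots$.

The last preliminary result is needed only in Section 4.

**PROPOSITION 2.3.** *Let $1<q<\infty$ and $w_n\rightharpoonup0$ in $L^q[0,1]$. After passing to a subsequence, there are $a\ge0$ and a measurable family $\{\mu_\omega\}$ of probability measures on $\mathbb R$ with mean zero such that $\iint|t|^q\mu_\omega(dt)\,d\omega<\infty$, $\|w_n\|_1\to\iint|t|\,\mu_\omega(dt)\,d\omega$, and*

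$$\int H(\omega,w_n(\omega))\,d\omega\to\iint H(\omega,t)\,\mu_\omega(dt)\,d\omega+a\tag{2.6}$$

*for every Carathéodory function $H\ge0$ such that $\sup_t\big|H(\cdot,t)^{1/q}-|t|\big|\in L^q$.*

*Proof.* The subsequence splitting lemma ([15]; see [2, Section 5.2]) gives a subsequence and sets $S_n$ with $|S_n|\to0$ such that $\{|g_n|^q\}$ is uniformly integrable, where $g_n=w_n1_{S_n^c}$. We may assume that $\int_{S_n}|w_n|^q\to a$ and that $\{g_n\}$ generates a Young measure $\{\mu_\omega\}$. This means that $H(\cdot,g_n)\rightharpoonup\int H(\cdot,t)\,\mu_\cdot(dt)$ in $L^1$ for each Carathéodory function $H$ for which the left side is uniformly integrable [22, Chapter 6]. For $H$ as in the statement, $\int_{S_n}H(\cdot,0)\to0$, and $\int_{S_n}H(\cdot,w_n)\to a$ by Minkowski's inequality. This gives (2.6). The other assertions follow by using the integrands $|t|^q$, $t$ and $|t|$, since $\|w_n-g_n\|_1\to0$. $\square$

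## 3. Main results

We begin by reformulating (W). Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a weakly null sequence $w=\{w_n\}$ of unit vectors in $E^*$, put

$$\tau_w(z,s)=\lim_{\mathcal U}\tfrac12\|z+sw_n\|^2,\qquad z\in E^*,\ s\in\mathbb R.$$

The derivatives of the functions under the limit are uniformly equicontinuous on bounded sets. Hence $\tau_w$ is continuously Fréchet differentiable, with

$$\nabla_z\tau_w(z,s)=\text{weak-}\lim_{\mathcal U}J^{-1}(z+sw_n),\qquad \partial_s\tau_w(z,s)=\lim_{\mathcal U}\langle J^{-1}(z+sw_n),w_n\rangle.\tag{3.1}$$

By (2.2), $\tau_w$ is strictly convex in each variable. Since $\partial_s\tau_w(z,0)=0$, we have $\partial_s\tau_w(z,s)>0$ for $s>0$.

**PROPOSITION 3.1.** *A nonempty closed convex set $D\subset E$ has* (W) *if and only if, for each $z\in E^*$, the limit $\lim_n\|z+w_n\|$ exists and is the same for all $D$-null sequences $\{w_n\}$ of unit vectors.*

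*In this case there is a function $\tau$ on $E^*\times[0,\infty)$, strictly convex and differentiable in the first variable and strictly increasing in the second, such that*

$$\tfrac12\|z+v_n\|^2\to\tau(z,s),\qquad J^{-1}(z+v_n)\rightharpoonup\nabla_z\tau(z,s)\tag{3.2}$$

*whenever $z\in E^*$, $\{v_n\}$ is $D$-null and $\|v_n\|\to s$.*

*Proof.* Assume (W), and let $v,w$ be $D$-null sequences of unit vectors. We claim that

$$\tau_v(z,s)=\tau_w(z,1)\quad\Longrightarrow\quad\nabla_z\tau_v(z,s)=\nabla_z\tau_w(z,1).\tag{3.3}$$

Fix $y^*\in E^*$. Choose subsequences of $\{J^{-1}(z+sv_n)\}$ and $\{J^{-1}(z+w_n)\}$ along which the norms and the values of $y^*$ converge to their $\mathcal U$-limits. The sequence obtained by interlacing them converges weakly by (W). So $y^*$ takes the same value at the two gradients, which proves (3.3).

Since $\tau_v(z,0)<\tau_w(z,1)$, each $z$ determines a unique $s(z)>0$ with $\tau_v(z,s(z))=\tau_w(z,1)$. By the implicit function theorem, $s(\cdot)$ is continuously differentiable, and (3.3) gives

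$$\partial_s\tau_v(z,s(z))\,\nabla s(z)=\nabla_z\tau_w(z,1)-\nabla_z\tau_v(z,s(z))=0.$$

Thus $s(z)=s(0)=1$ for all $z$, that is, $\tau_v(\cdot,1)=\tau_w(\cdot,1)$. The same holds for arbitrary subsequences of $v$ and $w$, so the ordinary limits exist and agree.

Conversely, assume that the limits exist and agree. By homogeneity, the functions $\tau_w$ of all $D$-null sequences of unit vectors coincide on $E^*\times[0,\infty)$. Let $\tau$ be this common function. If there is no such sequence, put $\tau(z,s)=\frac12(\|z\|^2+s^2)$. For $s=0$, (3.2) is clear. For $s>0$, it follows by applying (3.1) to the subsequences of $\{v_n/\|v_n\|\}$.

Now let $\{Jx_n-b\}$ be $D$-null and $\|x_n\|\to\rho$. Every cluster point $s$ of $\{\|Jx_n-b\|\}$ solves $\tau(b,s)=\rho^2/2$, so there is only one. By (3.2), $\{x_n\}$ converges weakly. $\square$

The next result takes the place of Opial's lemma.

**PROPOSITION 3.2.** *Let $F\subset E$ be a nonempty closed convex set with* (W). *Suppose that $V(u,x_{n+1})\le V(u,x_n)$ for all $u\in F$ and all $n$, and that every weak cluster point of $\{x_n\}$ lies in $F$. Then $\{x_n\}$ converges weakly.*

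*Proof.* The sequence is bounded, and the functions $h_n(u)=\frac12\|x_n\|^2-\langle u,Jx_n\rangle$ decrease on $F$ to a function $h$. Let $x$ be a weak cluster point. Choose a subsequence such that

$$x_{n_i}\rightharpoonup x,\qquad Jx_{n_i}\rightharpoonup a,\qquad\|x_{n_i}\|\to\rho,\qquad\|Jx_{n_i}-a\|\to s.$$

Then $h(u)=\rho^2/2-\langle u,a\rangle$ on $F$, so $h$ is weakly continuous. By Dini's theorem in the weak topology, $h_n\to h$ uniformly on the intersection of $F$ with each closed ball. Therefore $\{Jx_{n_i}-a\}$ is $F$-null. With $\tau$ given by Proposition 3.1 for $F$, we obtain

$$x=\nabla_z\tau(a,s),\qquad h(u)=\tau(a,s)-\langle u,a\rangle\quad(u\in F).$$

Let $y$ be a second weak cluster point, with corresponding data $b,t$. We may assume $s\le t$. Since $x\in F$,

$$\tau(a,s)-\langle x,a\rangle=h(x)=\tau(b,t)-\langle x,b\rangle\ge\tau(b,s)-\langle x,b\rangle.$$

But $a$ is the unique minimizer of $\tau(\cdot,s)-\langle x,\cdot\rangle$. Hence $b=a$, then $t=s$, and finally $y=x$. $\square$

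**PROPOSITION 3.3.** *Let $T:C\to C$ be relatively nonexpansive and let $\{x_n\}$ be given by (1.1). Then $\{V(u,x_n)\}$ is nonincreasing for each $u\in F(T)$. If* (P) *holds, every weak cluster point of $\{x_n\}$ lies in $F(T)$.*

*Proof.* By (2.4) and convexity,

$$V(y,x_{n+1})\le\alpha_nV(y,x_n)+\lambda_nV(y,Tx_n),\qquad y\in C.\tag{3.4}$$

This gives the first assertion and the boundedness of $\{x_n\}$ and $\{Tx_n\}$. Put $d_n=JTx_n-Jx_n$. As in [20], (2.2) allows us to subtract $\alpha_n\lambda_ng(\|d_n\|)$ from the right side of (3.4). Taking $y\in F(T)$, we get

$$\sum\alpha_n\lambda_ng(\|d_n\|)<\infty.\tag{3.5}$$

By (2.1), there is $M$ with $V(x_m,Tx_n)\le M$ and $V(x_n,Tx_n)\le M\|d_n\|$ for all $m,n$. Iterating (3.4) with $y=x_m$ gives

$$V(x_m,x_n)\le M\min\{\lambda_m,\|d_m\|\}+M\sum_{m<j<n}\lambda_j,\qquad m<n.\tag{3.6}$$

Fix $\varepsilon>0$ and divide the indices into the sets

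$$I=\{j:\alpha_j<\delta/3\},\qquad B=\{j\notin I:\|d_j\|>\varepsilon\},\qquad G=\{j\notin I:\|d_j\|\le\varepsilon\}.$$

By (3.5), there is $N'\ge N$ with $\sum_{j\in B,\,j\ge N'}\lambda_j<\min\{\varepsilon,\delta/3\}$. By (P), any two consecutive elements of $I$ beyond $N'$ are separated by an element of $G$. So $G$ is infinite if $I$ is infinite. If $I$ is finite, $G$ is infinite because $\sum\lambda_j=\infty$.

Let $k<l$ be consecutive elements of $G$ with $k\ge N'$, and let $k<n\le l$. At most one index between $k$ and $l$ lies in $I$. If no index in $(k,n)$ lies in $I$, then (3.6) gives $V(x_k,x_n)\le2M\varepsilon$. Otherwise all indices in $[n,l)$ lie in $B$, and $V(x_n,x_l)\le M\varepsilon$.

Since $\varepsilon$ is arbitrary, (2.3) shows that $\inf_k(\|x_n-x_k\|+\|d_k\|)\to0$ as $n\to\infty$. Hence there are indices $k(n)$ with $x_n-x_{k(n)}\to0$ and $x_{k(n)}-Tx_{k(n)}\to0$. Every weak cluster point of $\{x_n\}$ is therefore a fixed point. $\square$

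Propositions 3.2 and 3.3 together prove our convergence theorem, which contains [20, Theorem 3.2].

**THEOREM 3.4.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space, let $T:C\to C$ be relatively nonexpansive, and let $\{\alpha_n\}\subset[0,1]$ satisfy* (P). *If $F(T)$ contains a nonempty closed convex set with* (W), *then every sequence given by (1.1) converges weakly to a fixed point of $T$.*

We turn to the converse. Indices with $\lambda_n=0$ only repeat a term of (1.1). When $\sum\lambda_n=\infty$, we may therefore delete them and assume that $\lambda_n>0$ for all $n$.

Given a closed convex set $F$ and $u_0\in F$, put $\psi(z)=\frac12V(u_0,J^{-1}z)$. This function is convex and coercive, and $\nabla\psi(z)=J^{-1}z-u_0$. Call a pair $(z,d)\in E^*\times E^*$ *admissible* if

$$\psi(z+d)+\sigma_F(d)<\psi(z).$$

For such a pair, $V(u,J^{-1}(z+d))<V(u,J^{-1}z)$ for every $u\in F$, since half the difference of the two sides is $\psi(z+d)-\psi(z)+\langle u_0-u,d\rangle$.

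We shall also use the following observation. If $\psi(b)<c\le\ell$ and $a\ne0$, there is a unique $\rho>0$ with $\psi(b+\rho a)=\ell$. Since $(\psi(b+sa)-\psi(b))/s$ is nondecreasing in $s$,

$$|\psi(b+sa)-\ell|\ge(c-\psi(b))\,|s/\rho-1|,\qquad s>0.\tag{3.7}$$

**LEMMA 3.5.** *Let $z_{n+1}=z_n+\lambda_nd_n$, where $0<\lambda_n\le 1$ and each $(z_n,d_n)$ is admissible. Suppose that $\{z_n\}$ has no norm convergent subsequence, and that $d_{n_i}\to0$ and $J^{-1}z_{n_i}\rightharpoonup x$ along a subsequence imply $x\in F$. Then there is a continuous relatively nonexpansive $T:E\to E$ with $F(T)=F$ for which $x_n=J^{-1}z_n$ satisfies (1.1).*

*Proof.* By convexity $\psi(z_{n+1})<\psi(z_n)$, so the $z_n$ are distinct. Choose pairwise disjoint closed balls $B_n$ with centers $z_n$ and radii $r_n\to0$ such that $(z,d_n)$ is admissible for all $z\in B_n$. This family is locally finite. If $Jx\in B_n$, put $\theta(x)=1-\|Jx-z_n\|/r_n$ and

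$$Tx=J^{-1}\big(\theta(x)(Jx+d_n)+(1-\theta(x))J\Pi_Fx\big).$$

For all other $x$, put $\theta(x)=0$ and $Tx=\Pi_Fx$. Then $T$ is continuous and $JTx_n=z_n+d_n$, so (1.1) holds. By convexity and (2.4),

$$V(u,Tx)\le V(u,x)-(1-\theta(x))V(\Pi_Fx,x),\qquad u\in F.\tag{3.8}$$

Taking $x=u$ shows that $F\subset F(T)$.

Let $y_i\rightharpoonup y$ and $y_i-Ty_i\to0$. By (3.8), $(1-\theta(y_i))V(\Pi_Fy_i,y_i)\to0$. If $\theta(y_i)\not\to1$, then $y_i-\Pi_Fy_i\to0$ along a subsequence, and $y\in F$. If $\theta(y_i)\to1$, then eventually $Jy_i\in B_{n_i}$ for some $n_i$, and $JTy_i-Jy_i\to0$ gives $d_{n_i}\to0$. No $d_n$ is zero, so $n_i\to\infty$. Thus $J^{-1}z_{n_i}\rightharpoonup y$, and again $y\in F$. Applied to constant sequences, this also gives $F(T)\subset F$. $\square$

**PROPOSITION 3.6.** *Suppose that the nonempty closed convex set $D$ fails* (W) *and that $\sum\lambda_n=\infty$. Then there is a continuous relatively nonexpansive $T:E\to E$ with $D\subset F(T)$ for which some sequence (1.1) does not converge weakly.*

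*Proof.* *Step 1: two sequences.* Fix $u_0\in D$. Since (W) fails, there are $b\in E^*$ and $D$-null sequences $\{w_i'\}$, $\{w_i''\}$ such that $\|b+w_i'\|$ and $\|b+w_i''\|$ have a common limit and

$$J^{-1}(b+w_i')\rightharpoonup x',\qquad J^{-1}(b+w_i'')\rightharpoonup x''\ne x'.$$

The common limit exceeds $\|b\|$, since otherwise both sequences would be norm null by uniform convexity. So $\psi(b+w_i')$ and $\psi(b+w_i'')$ tend to a number $c>\psi(b)$. Dropping finitely many terms, we may assume that all $\|w_i'\|$ and $\|w_i''\|$ lie in an interval $[m,M]$ with $m>0$.

By Ramsey's theorem, a map from the pairs $i<j$ into a compact metric space converges as $j>i\to\infty$ along some infinite set of indices. Bounded countable subsets of $E$ have weakly compact metrizable weak closures. Using a countable product of such closures, we may therefore assume that the weak limits

$$\Phi_1(s,t)=\lim_{j>i\to\infty}J^{-1}(b+sw_i'+tw_j''),\qquad\Phi_2(s,t)=\lim_{j>i\to\infty}J^{-1}(b+sw_i''+tw_j')\tag{3.9}$$

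exist for all rational $s,t$. By the uniform continuity of $J^{-1}$ on bounded sets, they exist for all real $s,t$ and are norm continuous in $(s,t)$. They are also unchanged if the coefficients merely converge to $s$ and $t$.

*Step 2: a curve.* Put $\kappa=m^2/(8M)$. Call $\{w_k\}_{k\ge1}$ a *chain* if $w_k=w'_{i_k}$ for odd $k$ and $w_k=w''_{i_k}$ for even $k$, where $i_1<i_2<\cdots$ and $|\langle J^{-1}w_k,w_{k+1}\rangle|\le\kappa m$. For a chain, define $a(k+s)=(1-s)w_k+sw_{k+1}$ for $0\le s\le1$. Then

$$\|a(k+s)\|\ge\max\{(1-s)m-\kappa,\ sm-(1-s)M\}\ge\kappa;$$

use the first entry when $1-s\ge m/(4M)$ and the second otherwise. For $t\ge1$, define $\rho(t)>0$ and $y(t)$ by

$$y(t)=b+\rho(t)a(t),\qquad\psi(y(t))=c+1/t.$$

By coercivity, $\rho\le R$ for a constant $R$ independent of the chain. By (3.7) with $s=1$, we have $\rho(k)\to1$. By (3.7) with $s=\rho(t')$,

$$\frac{c-\psi(b)}{R}\,|\rho(t')-\rho(t)|\le\big|\psi(b+\rho(t')a(t))-\psi(b+\rho(t')a(t'))\big|+\Big|\frac1t-\frac1{t'}\Big|.$$

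So $\rho$ is Lipschitz, with a constant independent of the chain.

Let $K=\Phi_1([0,R]^2)\cup\Phi_2([0,R]^2)$ and

$$F=D+\overline{\mathrm{co}}\big((K-u_0)\cup\{0\}\big).$$

The second summand is norm compact. Hence $F$ is closed and convex, it contains $D\cup K$, and every $D$-null sequence is $F$-null. There is $L$, independent of the chain, such that for $t,t'\in[k,k+1]$,

$$\|y(t)-y(t')\|\le L|t-t'|,\qquad|y(t)-y(t')|_F\le L\max\{|w_k|_F,|w_{k+1}|_F\}\,|t-t'|.$$

Let $\Gamma$ be a bound and $\beta$ a modulus of continuity for $\nabla\psi$ on the closed $6L$-neighborhood of $\{\psi\le c+1\}$. Choose reciprocals of positive integers $h_k$ with $h_{k+1}\le h_k/2$ and

$$L\beta(6Lh_k)+(\Gamma+1)Lh_k<(k+1)^{-2}.\tag{3.10}$$

Since both sequences of Step 1 are $F$-null, we can now fix a chain with $|w_k|_F\le h_k$ for all $k$.

*Step 3: a polygon.* Divide each $[k,k+1]$ into intervals of length $h_k$. Let $y_0,y_1,\dots$ be the values of $y$ at the successive division points, and put $v_j=y_{j+1}-y_j$. If the interval corresponding to $v_j$ lies in $[k,k+1]$, then

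$$\|v_j\|\le Lh_k,\qquad|v_j|_F\le Lh_k^2,\qquad\langle\nabla\psi(y_j),v_j\rangle\le\psi(y_{j+1})-\psi(y_j)\le-\frac{h_k}{(k+1)^2}.$$

Choose $\tilde v_j$ by (2.5) for the set $F$, and put $\tilde y_j=y_j-\sum_{i\ge j}(\tilde v_i-v_i)$. Then

$$\tilde y_{j+1}-\tilde y_j=\tilde v_j,\qquad\|\tilde v_j\|\le2Lh_k,\qquad\|\tilde y_j-y_j\|\le L\sum_{l\ge k}h_l\le2Lh_k.$$

Every point $z=\tilde y_j+t\tilde v_j$ with $0\le t\le2$ is thus within $6Lh_k$ of $y_j$. By (3.10),

$$\langle\nabla\psi(z),\tilde v_j\rangle+\sigma_F(\tilde v_j)\le-\frac{h_k}{(k+1)^2}+Lh_k\beta(6Lh_k)+(\Gamma+1)Lh_k^2<0.$$

Integrating, we find that $(\tilde y_j+t\tilde v_j,\,s\tilde v_j)$ is admissible for $0\le t<1$ and $0<s\le1$.

*Step 4: the iterates.* Put $z_0=\tilde y_0$. When $z_n=\tilde y_j+t\tilde v_j$ with $0\le t<1$, put

$$d_n=\min\{1,(1-t)/\lambda_n\}\,\tilde v_j,\qquad z_{n+1}=z_n+\lambda_nd_n.$$

This step replaces $t$ by $\min\{t+\lambda_n,1\}$. Since $\sum\lambda_n=\infty$, the sequence visits every vertex $\tilde y_j$. Hence $z_n-y(t_n)\to0$ for a sequence $t_n\to\infty$ that takes every positive integer value.

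It follows that $z_n\rightharpoonup b$ while $\psi(z_n)\to c>\psi(b)$, so $\{z_n\}$ has no norm convergent subsequence. By (3.9), all weak cluster points of $\{J^{-1}z_n\}$ lie in $K\subset F$. Since $\rho(k)\to1$, they include $x'$ and $x''$. Lemma 3.5 now provides $T$. $\square$

**PROPOSITION 3.7.** *Suppose that the nonempty closed convex set $D$ lies in a closed affine subspace of infinite codimension, and that* (P) *fails. Then there is a continuous relatively nonexpansive $T:E\to E$ with $F(T)=D$ for which some sequence (1.1) does not converge weakly to a fixed point.*

*Proof.* First let $\sum\lambda_n<\infty$. Take $x_0\notin D$ and $T=J^{-1}((1-\varepsilon)J+\varepsilon J\Pi_D)$ with $0<\varepsilon<1$. Then (3.8) holds with $F=D$ and $\theta=1-\varepsilon$, so $T$ is relatively nonexpansive and $F(T)=D$. We have $\|Jx_n-Jx_0\|\le\varepsilon M\sum\lambda_j$ with $M$ independent of $\varepsilon$. For small $\varepsilon$, the sequence stays in a closed ball disjoint from $D$.

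Now let $\sum\lambda_n=\infty$, so that the second part of (P) fails. This remains so after the indices with $\lambda_n=0$ are deleted. Take $F=D$ and $u_0\in D$. The annihilator $Y$ of $D-u_0$ is infinite dimensional, and $\sigma_D=0$ on $Y$. Choose a weakly null sequence $\{w_k\}$ of unit vectors in $Y$. Let $b$ minimize $z\mapsto\lim_{\mathcal U}\psi(z+w_k)$ over $E^*$, and let $c$ be the minimum. Since $\tau_w(b,\cdot)$ is strictly increasing on $[0,\infty)$,

$$\psi(b)<c':=\lim_{\mathcal U}\psi(b+w_k/2)<c.$$

By continuity and coercivity, there is $v\in Y\setminus\{0\}$ with $\lim_{\mathcal U}\psi(b+v+w_k/2)=c$. Passing to a subsequence and using (3.1), we may assume that these are ordinary limits and that

$$J^{-1}(b+w_k)\rightharpoonup u_0,\qquad J^{-1}(b+v+w_k/2)\rightharpoonup x$$

for some $x$. Convexity gives $\langle x-u_0,v\rangle\ge c-c'>0$, so $x\ne u_0$.

Put $a_{2k-1}=w_k$ and $a_{2k}=v+w_k/2$. After dropping finitely many $w_k$, these vectors are nonzero. Define $y_i=b+\rho_ia_i$ by $\rho_i>0$ and $\psi(y_i)=c+1/i$. By (3.7), $\rho_i\to1$. The vectors $v_i=y_{i+1}-y_i$ lie in $Y$, and $\liminf\|v_i\|\ge\|v\|$ because their weak cluster points are $\pm v$.

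Since $\psi(y_{i+1})<\psi(y_i)$, there is $\eta_i\in(0,1/(2i))$ such that $\psi(y_i+(1+2\eta_i)v_i)<\psi(y_i+tv_i)$ for $0\le t\le\eta_i$. By convexity,

$$(y_i+tv_i,\,sv_i)\ \text{ is admissible if }\ 0\le t\le\eta_i,\quad s>0,\quad t+s\le1+2\eta_i.\tag{3.11}$$

As the second part of (P) fails, we can choose $-1=l_0<l_1<l_2<\cdots$ such that $\alpha_{l_i}\le\eta_i$ for all $i\geq1$, and $\sum_{l_{i-1}<n<l_i}\lambda_n\le\eta_i$ for even $i$. Put $s_i=1$ for even $i$. For odd $i$, choose $s_i\in(0,1]$ with $s_i\sum_{l_{i-1}<n<l_i}\lambda_n\le\eta_i$.

We construct $z_{n+1}=z_n+\lambda_nd_n$ in stages. Stage $i$ consists of the indices $l_{i-1}<n\le l_i$ and starts at $y_i$. For $n<l_i$, put $d_n=s_iv_i$. Throughout the stage we then have $z_n=y_i+t_nv_i$ with $0\le t_n\le\eta_i$. For $n=l_i$, put $d_n=(1-t_n)v_i/\lambda_n$, so that $z_{n+1}=y_{i+1}$. At this last step,

$$t_n+(1-t_n)/\lambda_n\le1/\lambda_n\le1+2\eta_i.$$

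Hence all pairs $(z_n,d_n)$ are admissible by (3.11).

Along the odd stages, $J^{-1}z_n\rightharpoonup u_0$. Along the even stages, $J^{-1}z_n\rightharpoonup x$ and $\|d_n\|\ge\|v_i\|/2$, so no subsequence of $\{d_n\}$ taken from these stages tends to $0$. Finally, $\{z_n\}$ has no norm convergent subsequence, because $\{w_k\}$ has none. Lemma 3.5 applies. $\square$

Combining Theorem 3.4 with Propositions 3.6 and 3.7, we obtain the characterization.

**THEOREM 3.8.** *Let $D$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $E$, and let $\{\alpha_n\}\subset[0,1]$. Consider the following statement.*

$(*)$ *For every closed convex $C\supset D$ and every relatively nonexpansive $T:C\to C$ with $D\subset F(T)$, every sequence (1.1) converges weakly to a fixed point of $T$.*

1. *If* (P) *holds, then $(*)$ holds if and only if $D$ has* (W).
2. *If $D$ lies in a closed affine subspace of infinite codimension, then $(*)$ holds if and only if* (P) *holds and $D$ has* (W).

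*Both assertions remain true if $(*)$ is restricted to $C=E$ and continuous $T$.*

For instance, $\alpha_n=1/(n+1)$ satisfies Reich's condition but not (P). So his condition does not suffice for continuous relatively nonexpansive mappings, even in $\ell^2$.

## 4. Applications

We first determine the sets with (W) in $L^p=L^p[0,1]$. Let $q=p/(p-1)$. For $0<r\le2$, let $Z_r$ be a symmetric stable random variable with characteristic function $e^{-|t|^r}$. It has a finite $q$th moment exactly when $r=2$ or $q<r$.

We use two classical facts about the partial sums $S_k$ of independent copies of a random variable $X$.

- If $X$ is symmetric and nonzero, and each $S_k$ has the law of $c_kX$ for some $c_k>0$, then $X$ has the law of a multiple of some $Z_r$, and $c_k=k^{1/r}$ [9, Chapters VI and XVII].
- If $X$ has mean zero and a finite $q$th moment with $q>2$, then $\mathbb E|S_k/\sqrt k|^q\le K_q\mathbb E|X|^q$ with $K_q$ depending only on $q$, and $\{|S_k/\sqrt k|^q\}$ is uniformly integrable [12, Chapters 3 and 7].

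For background on types and random measures, see [3, 10].

**THEOREM 4.1.** *Let $1<p<\infty$, $p\ne2$. A nonempty closed convex set $D\subset L^p$ has* (W) *if and only if one of the following holds.*

(I) *Every $D$-null sequence tends to $0$ in measure.*

(II) *There are $0\le f\in L^q$ and $r$, with $r=2$ or $q<r<2$, such that every $D$-null sequence $\{w_n\}$ of unit vectors satisfies*

$$\lim_n\|z+w_n\|_q^q=\int_0^1\mathbb E\,|z(\omega)+f(\omega)Z_r|^q\,d\omega,\qquad z\in L^q.\tag{4.1}$$

*Consequently, under* (P), *statement $(*)$ holds if and only if* (I) *or* (II) *holds.*

*Proof.* Under (I), the Brezis–Lieb lemma [7] gives $\|z+w_n\|_q^q\to\|z\|_q^q+1$ for each $D$-null sequence of unit vectors. So each of (I) and (II) implies (W), by Proposition 3.1.

Suppose that (W) holds and (I) fails. Then there is a $D$-null sequence $\{w_n\}$ of unit vectors with $\inf\|w_n\|_1>0$. By Proposition 3.1, it suffices to show that $\Lambda(z)=\lim\|z+w_n\|_q^q$ has the form (4.1).

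Apply Proposition 2.3. Then $\mu_\omega$ differs from the point mass at $0$ on a set of positive measure. Let $S_k^\omega$ be a sum of $k$ independent random variables with law $\mu_\omega$. For $y\in L^q$, the integrand $H(\omega,t)=\mathbb E|y(\omega)+t+S_j^\omega|^q$ is allowed in (2.6), by Minkowski's inequality. Using (2.6) $k$ times, we obtain

$$\lim_{n_1}\cdots\lim_{n_k}\|z+w_{n_1}+\dots+w_{n_k}\|_q^q=\int\mathbb E|z(\omega)+S_k^\omega|^q\,d\omega+ka.\tag{4.2}$$

Let $\{z_i\}$ be dense in $L^q$. For each $j$, choose $v_j=w_{n_1}+\dots+w_{n_k}$, with all indices at least $j$, such that $\|z_i+v_j\|_q^q$ is within $1/j$ of the value (4.2) at $z_i$ for $i\le j$. Then $\{v_j\}$ is $D$-null, and $\|z+v_j\|_q^q$ tends to (4.2) for every $z$. In particular, $\|v_j\|_q$ tends to some $c_k>0$, with $c_1=1$. Proposition 3.1, applied to $\{v_j/\|v_j\|_q\}$, gives

$$\Lambda(z)=\int\mathbb E\,|z(\omega)+S_k^\omega/c_k|^q\,d\omega+ka\,c_k^{-q},\qquad k=1,2,\dots.\tag{4.3}$$

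Applied to $\{-w_n\}$, it gives $\Lambda(z)=\Lambda(-z)$.

*The case $q>2$.* Let $2f_0(\omega)^2$ be the variance of $\mu_\omega$, with $f_0\ge0$. Then $0\ne f_0\in L^q$. Take $z=0$ in (4.3). The central limit theorem, the second fact above and dominated convergence give

$$(c_k/\sqrt k)^q=\int\mathbb E|S_k^\omega/\sqrt k|^q\,d\omega+ak^{1-q/2}\ \longrightarrow\ \|f_0\|_q^q\,\mathbb E|Z_2|^q=:\gamma^q>0.$$

For the same reasons, we may let $k\to\infty$ in (4.3) for arbitrary $z$. This yields (4.1) with $r=2$ and $f=f_0/\gamma$.

*The case $q<2$.* Let $\nu_\omega$ be the law of $S_k^\omega/c_k$ minus $\mu_\omega$. Compare (4.3) for $k$ and for $1$, at $z=0$ and at $z=s1_S$, where $s$ is rational and $S$ is measurable. It follows that, for almost every $\omega$, the continuous function $s\mapsto\int|s+t|^q\,\nu_\omega(dt)$ is constant. Now $\nu_\omega$ has total mass zero, and $|t|^q=C_q\int_0^\infty(1-\cos t\zeta)\zeta^{-q-1}d\zeta$ with $C_q>0$. By Fubini's theorem,

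$$0=\iint|s-t|^q\,\nu_\omega(ds)\,\nu_\omega(dt)=-C_q\int_0^\infty|\hat\nu_\omega(\zeta)|^2\zeta^{-q-1}\,d\zeta.$$

Hence $\nu_\omega=0$. The same argument, starting from $\Lambda(z)=\Lambda(-z)$, shows that almost every $\mu_\omega$ is symmetric.

By the first fact above, $\mu_\omega$ is the law of $f(\omega)Z_r$ for some $f(\omega)\ge0$. The index $r$ is determined by $c_2=2^{1/r}$, so it does not depend on $\omega$. Finiteness of $\iint|t|^q\mu_\omega(dt)\,d\omega$ gives $q<r\le2$ and $f\in L^q$. Finally, (4.3) gives $a=k^{1-q/r}a$ for all $k$. Thus $a=0$, and (4.1) follows.

The last assertion of the theorem follows from Theorem 3.8. $\square$

Both alternatives occur for sets with empty interior, to which neither theorem of [20] applies.

**COROLLARY 4.2.** *Let $1<p<\infty$, $p\ne2$, let $C\subset L^p$ be closed and convex, let $T:C\to C$ be relatively nonexpansive, and assume* (P). *Suppose that $F(T)$ contains an order interval $D=\{x:|x-u|\le e\}$, where $u,e\in L^p$ and $e>0$ almost everywhere. Then every sequence (1.1) converges weakly to a fixed point of $T$.*

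*Proof.* If $\{w_n\}$ is $D$-null, then $\int e|w_n|=\sup_{x\in D}\langle x-u,w_n\rangle\to0$. So (I) holds. $\square$

**COROLLARY 4.3.** *Let $1<p<\infty$, $p\ne2$. Let $\xi_1,\xi_2,\ldots\in L^q$ be independent, identically distributed, nonzero and of mean zero, and put*

$$D=\Big\{x\in L^p:\int x\,\xi_k=0\ \text{ for all }k\Big\}.$$

*If $\xi_1$ is symmetric stable and* (P) *holds, then $(*)$ holds. Conversely, if $q$ is not an even integer and $(*)$ holds, then $\xi_1$ is symmetric stable and* (P) *holds.*

*Proof.* We may assume $\|\xi_1\|_q=1$. Let $Y_k$ be the closed span of $\{\xi_j:j>k\}$. With $u_0=0$, we have $|w|_D=\operatorname{dist}(w,Y_0)$. Let $P_k$ be the conditional expectation given $\xi_1,\dots,\xi_k$, and let $P_\infty$ be that given all the $\xi_j$. On $Y_0$, the operator $P_k$ has finite rank and $w-P_kw\in Y_k$.

Let $\xi_1$ be symmetric stable, and let $\{w_n\}$ be a $D$-null sequence of unit vectors. By the preceding remarks, after a norm null perturbation we may assume that $w_n$ is a unit vector in $Y_{k_n}$, where $k_n\to\infty$. By stability, $w_n$ has the law of $\xi_1$. For $s\in\mathbb R$ and a measurable set $S$, martingale convergence, uniform integrability and independence give

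$$\int_S|s+w_n|^q=\int(P_\infty1_S)|s+w_n|^q=\int(P_{k_n}1_S)|s+w_n|^q+o(1)=|S|\,\|s+\xi_1\|_q^q+o(1).$$

So (4.1) holds with constant $f$ for simple $z$, and by density for all $z$. Thus (II) holds.

Conversely, assume $(*)$. Since $D$ has infinite codimension, Theorem 3.8 gives (P) and (W). The sequence $\{\xi_n\}$ is $D$-null, because $\int x\xi_n=\int(P_\infty x-P_{n-1}x)\xi_n\to0$ for $x\in L^p$. Put $c_k=\|\xi_1+\dots+\xi_k\|_q$. Apply Proposition 3.1, with constant $z$, to $\{\xi_n\}$, $\{-\xi_n\}$ and $\{(\xi_{n+1}+\dots+\xi_{n+k})/c_k\}$. We get

$$\|s+\xi_1\|_q=\|s-\xi_1\|_q=\|s+(\xi_1+\dots+\xi_k)/c_k\|_q,\qquad s\in\mathbb R.\tag{4.4}$$

When $q$ is not an even integer, the function $s\mapsto\|s+X\|_q$ determines the law of a real $X\in L^q$. This is the Plotkin–Rudin equimeasurability theorem; see Hardin [13] for the real case. Hence $\xi_1$ is symmetric stable. $\square$

In particular, independent standard Gaussian variables give $(*)$ under (P). For the Rademacher functions, $(*)$ fails for every $p\ne2$ and every choice of $\{\alpha_n\}$. Only even $q\ge4$ remains to be checked. In that case, comparing the coefficients of $s^{q-2}$ and $s^{q-4}$ in the $q$th powers of (4.4) would give both $c_2^2=2$ and $c_2^4=8$.

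We close with the two problems treated in [20, Section 4]. For these, the second part of (P) can be dropped. The choice $\alpha_n=0$ then gives cyclic generalized projections and the proximal point algorithm.

**THEOREM 4.4.** *Let $E$ be uniformly convex and uniformly smooth, and let $T$ and $F$ be given in one of the following ways.*

1. *$T=\Pi_{C_m}\cdots\Pi_{C_1}$ and $F=\bigcap_{i=1}^mC_i$, where the sets $C_i\subset E$ are closed and convex.*
2. *$T=(J+\gamma A)^{-1}J$ and $F=A^{-1}0$, where $A$ is a maximal monotone operator from $E$ to $E^*$ and $\gamma>0$.*

*Suppose that $F$ is nonempty and has* (W). *If $\{\alpha_n\}\subset[0,1]$ and $\sum(1-\alpha_n)=\infty$, then every sequence (1.1) with $C=E$ converges weakly to a point of $F$. For $E=L^p$, $1<p<\infty$, $p\ne2$, this applies whenever $F$ is nonempty and satisfies* (I) *or* (II).

*Proof.* In both cases $T$ is relatively nonexpansive and $F(T)=F$; see [24] and [20, Section 4]. Fix $u\in F$ and put $\Delta(x)=V(u,x)-V(u,Tx)$. In the first case, (2.4) gives

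$$\Delta(x)\ge\sum_{i=1}^mV(y_i,y_{i-1}),\qquad\text{where }y_0=x,\ y_i=\Pi_{C_i}y_{i-1}.$$

In the second case, monotonicity gives

$$\Delta(x)=V(Tx,x)+2\langle Tx-u,Jx-JTx\rangle\ge V(Tx,x).$$

By (2.3) and the uniform continuity of $J$ on bounded sets, for each $\varepsilon>0$ the numbers $\Delta(x_n)$ have a positive lower bound on $B=\{n:\|JTx_n-Jx_n\|>\varepsilon\}$. By (3.4), $\sum\lambda_n\Delta(x_n)<\infty$, so $\sum_{n\in B}\lambda_n<\infty$. The proof of Proposition 3.3 now works with $I=\emptyset$ and shows that all weak cluster points lie in $F$. Proposition 3.2 gives the conclusion. $\square$
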